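# Dependence-aware Margin Bounds for Mean IoU: How Many Pixels Is an Image Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean Intersection-over-Union (mIoU) is computed over pixels, but only images are sampled independently. Yu et al. (2021) gave a margin bound for mIoU whose error is linear in the inverse class frequencies and does not reflect how strongly the pixels depend on each other. We prove a bound that adapts to this dependence. If an image behaves like $M_q$ independent pixels up to its $q$-th moment, then $n$ images are worth

$$n\,\sup_q M_q\,e^{-\Theta(d/(nq))}$$

independent pixels to a model class of margin entropy $d$. A second form of the bound is fully empirical and assumes nothing about the dependence. With $K$ classes, $N$ training pixels and $d\gtrsim K\log\log N$, matching lower bounds hold for every sequence $(M_q)$, every label distribution and every accuracy level. One learning objective attains them without knowing any of the three.

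## 1 Introduction

A segmentation dataset contains few images and very many pixels. Which of these two numbers controls generalization matters most for mIoU, because this score gives a rare class the same weight as a frequent one.

Yu et al. [23] bound the population mIoU from below by an empirical margin version minus an error $\epsilon$. Suppose there are $n$ images of $M$ pixels each, and put $N=nM$. Let $P_1,\dots,P_K$ be the empirical class frequencies and $T=\sum_k1/P_k$, so that $T\ge K^2$. When all margin-offsets equal $\rho$ and their bound applies, its error is at least

$$T\left(\frac{4C(\Theta)}{\rho\sqrt N}+\frac1K\sqrt{\frac{2\log(2K/\eta)}{n}}\right).\tag{1}$$

Here $C(\Theta)$ measures the complexity of the model class and $\eta$ is the failure probability.

This error is linear in $T$, and its proof identifies the empirical label distribution with the true one. It also ignores the strength of the dependence. The second term does not improve when pixels are independent. The first term can be driven to zero by duplicating pixels, so it cannot hold uniformly over the class under arbitrary dependence unless $C(\Theta)$ grows with $M$.

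We prove a bound with three advantages.

1. **It needs only independent images.** The error is observable, never exceeds order $K^{-1}\sqrt{TD/n}$ for a complexity $D$ defined below, and decreases faster for accurate models.
2. **It uses the pixels as far as their dependence allows.** For $D\le n$, pairwise decorrelation already gives pixel-level learning rates. For $D>n$, higher moments enter through an explicit formula.
3. **It is optimal.** Maximizing the bound gives a minimax optimal rule for selecting a model. Maximizing the empirical mIoU alone does not.

Section 2 reviews earlier work. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Related work

### 2.1 Bounds for imbalanced classes and non-decomposable metrics

Class-dependent margins were analysed by Cao et al. [5] and by Cortes et al. [7, 8]. Aghbalou et al. [1] obtained balanced-risk bounds governed by the number of minority examples. Narasimhan et al. [22] treat general functions of the confusion matrix, and Della Vecchia [10] treats linear-fractional metrics, including the Jaccard index. These works concern independent examples.

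### 2.2 Learning from dependent parts

Rates that improve with the size of an example are known under dependency graphs [15], mixing conditions [18] and Dobrushin's condition [9]. Ciliberto et al. [6] use pairwise covariance decay for a least-squares estimator. These are sufficient conditions. To our knowledge, the optimal mIoU rate as a function of the dependence has not been determined before.

Our proof borrows several ideas. Testing batch averages in many directions comes from median-of-means estimation [19], and the use of all batches of a given size appears in [21]. Confidence bounds from extreme batch values appear in [17], and empirical variability penalties in [20]. The change of regime at $D\approx n$ is related to the limit on sub-Gaussian estimation in [12]. We also use margin covers [3] and an enlarged ghost sample [11].

## 3 Method

### 3.1 Problem setup and notations

The $n$ labelled images are i.i.d. from a distribution $\mathcal D$, and $K\ge2$. A *random pixel* is a uniformly chosen pixel of a fresh image. We write $\mu f$ for the mean of $f$ at a random pixel, and $p$ for the law of its label. The letter $C$ denotes absolute constants that may change from line to line. We assume the usual measurability of suprema and selections.

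A model $\theta\in\Theta$ assigns scores $s_1,\dots,s_K$ to each pixel and predicts a maximizer $\hat y$. The scores may depend on the whole image. As in [23], let $\lambda_k=s_k-\max_{j\ne k}s_j$, and fix margin-offsets $\rho_{k0},\rho_{0k}>0$. At a pixel with label $y$, the *normalized margin* $m_k$ is $\lambda_k/\rho_{k0}$ if $y=k$ and $-\lambda_k/\rho_{0k}$ otherwise, clipped to $[0,1]$. The error set and the margin error set are

$$E=\{y\}\triangle\{\hat y\}\subseteq\{k:m_k=0\},\qquad \bar E=\{k:m_k<1\}.$$

For $F=E$ or $F=\bar E$, define the count vector $c=(t,e)\in\mathbb R^{2K}$ and its score by

$$t_k=\Pr(y=k,\ k\notin F),\qquad e_k=\Pr(k\in F),\qquad J(c)=\frac1K\sum_k\frac{t_k}{t_k+e_k},$$

with $0/0=0$. Let $c_\theta$ and $\bar c_\theta$ be the population count vectors of $E$ and $\bar E$. Let $\hat c_\theta$ be the count vector of $\bar E$ over the training pixels. Then

$$\mathrm{mIoU}_{\mathcal D}(\theta)=J(c_\theta),\qquad \overline{\mathrm{mIoU}}(\theta)=J(\hat c_\theta),\qquad \hat\ell_\theta=1-J(\hat c_\theta).$$

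This definition counts margin violations. The ramp-loss version of [23] is treated in Corollary 1.

The class $\Theta$ has *margin entropy $d$ on $n'$ images* if, on any $n'$ labelled images, its arrays of normalized margins can be covered by at most $e^d$ sup-norm balls of radius $1/3$.

### 3.2 Method overview

The bound has three ingredients.

**The dependence profile.** Let $\langle f\rangle$ be the average of $f$ over the pixels of one random image. A sequence $M\ge M_2\ge M_4\ge\dots\ge1$ is a *profile* of $\theta$ if

$$\operatorname{Var}\langle f\rangle\le\frac{2\mu f^2}{M_2},\qquad \|\langle f\rangle-\mu f\|_{L^q}\le4\sqrt{\frac{q\,\mu f^2}{M_q}}+\frac{4q}{M_q}\tag{2}$$

for every even $q\ge2$ and every $[-1,1]$-valued function $f$ of a pixel's label and scores. The sequence $M_q\equiv1$ is always a profile. Independent pixels have the profile $M_q\equiv M$. Define

$$N_{\rm eff}(x)=n\sup_qM_q\,e^{-x/(nq)},\qquad \kappa(x)=\frac{x}{N_{\rm eff}(x)}.$$

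**An observable penalty.** Let $\mathcal V=(\{0\}\cup\{2^{-i}:0\le i\le\log_2N\})^{2K}$, with $i$ an integer. For a sufficiently large absolute integer $C_0$, put

$$D=\Big\lceil d+\log|\mathcal V|+\log\frac8\eta\Big\rceil,\qquad b=\max\Big\{1,\Big\lfloor\frac n{C_0D}\Big\rfloor\Big\},$$

$$a=\max\{1,D/n\},\qquad g=\lceil e^{20a}\rceil.$$

Thus $K\le D=O(d+K\log\log(16N)+\log(1/\eta))$. For $v\in\mathcal V$, define

$$S_v(c)=\sum_k(v_kt_k-v_{K+k}e_k),\qquad \|v\|_c^2=\sum_{j=1}^{2K}v_j^2c_j,$$

$$f_v(y,F)=v_y\mathbb I(y\notin F)-v_{K+y}\mathbb I(y\in F)-\max_{k\in F\setminus\{y\}}v_{K+k},$$

where an empty maximum is zero. A *batch* is a set of $b$ images. Let $Q_\theta(v)$ be the largest $\tau$ such that $f_v(y,\bar E)$ has average at least $\tau$ on at least 99% of the $\binom nb$ training batches. The penalty is

$$\hat\kappa_\theta=\frac1N+\max_{v\in\mathcal V}\Big[S_v(\hat c_\theta)-\tfrac18\|v\|_{\hat c_\theta}^2-Q_\theta(v)\Big].$$

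It measures how far the pooled counts overstate the performance on poor batches. Taking $v=0$ shows that $\hat\kappa_\theta\ge1/N$.

**The modulus of mIoU.** For $\kappa,\ell\ge0$, let

$$\Omega_p(\kappa,\ell)=\frac1K\max\Big\{\sum_k\Delta_k:\ u,\Delta\in[0,1]^K,\ \sum_ku_k\le K\ell,\ \sum_k\frac{p_k\Delta_k^2}{u_k+\Delta_k}\le\kappa\Big\}.$$

Here $u_k$ represents the IoU loss of class $k$ and $\Delta_k$ its increase. The Cauchy–Schwarz inequality gives

$$\Omega_p(\kappa,\ell)\le\min\Big\{\frac1K\sqrt{2\kappa\sum_k\frac1{p_k}},\ \ \sqrt{\frac{\ell\kappa}{Kp_{\min}}}+\frac{\kappa}{Kp_{\min}}\Big\}.\tag{3}$$

For uniform labels and $\ell\le1$, constant vectors show that $\Omega_p(\kappa,\ell)\asymp\min\{1,\sqrt{\ell\kappa}+\kappa\}$.

### 3.3 The generalization bound

**Theorem 1.** *Let $\eta\in(0,1)$, and let $\Theta$ have margin entropy $d$ on $gn$ images. For every $\mathcal D$, with probability at least $1-\eta$, the following holds for all $\theta\in\Theta$ and every profile of $\theta$:*

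$$\mathrm{mIoU}_{\mathcal D}(\theta)\ge\overline{\mathrm{mIoU}}(\theta)-\epsilon,$$

*where*

$$\epsilon=C_1\,\Omega_P(\hat\kappa_\theta,\hat\ell_\theta)+C_1\min\Big\{\Omega_P\big(D/n,\,0\big),\ \Omega_P\big(\kappa(C_1D),\hat\ell_\theta\big)\Big\}\tag{4}$$

*and $C_1$ is an absolute constant.*

**Remark.** The first entry of the minimum gives a fully empirical bound. For balanced classes it has order $\sqrt{\hat\ell_\theta\hat\kappa_\theta}+D/n$, so the image count appears explicitly only in a fast term. The second entry replaces that term using the profile of the selected model alone. Both use the observed frequencies $P$.

**Corollary 1.**

*(a) On every sample, $\hat\kappa_\theta\le CD/n$. Hence*

$$\epsilon\le C\,\Omega_P(D/n,\hat\ell_\theta)\le C\epsilon_0,\qquad\text{where }\ \epsilon_0=\frac1K\sqrt{\frac{TD}{n}}.$$

*(b) Let $\epsilon_j$ be the error (4) for the offsets multiplied by $2^{-j}$ and failure probability $2^{-j}\eta$. With probability at least $1-\eta$, for all $\theta$, the ramp-loss statistic of [23] exceeds $\mathrm{mIoU}_{\mathcal D}(\theta)$ by at most $\sum_{j\ge1}2^{-j}\min\{1,\epsilon_j\}$.*

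To compare with (1), suppose that each score class has worst-case absolute Rademacher complexity at most $\sqrt{\mathcal C/m}$ on $m$ pixels, for all $m$. Its fat-shattering dimension at scale $\gamma$ is then $O(\mathcal C/\gamma^2)$. The covering bound of [2] gives $d=\tilde O(K\mathcal C/\rho_{\min}^2)$ on $O(n)$ images, which is all that is needed when $D\le n$.

In this setting the sum in (b) is $\tilde O(\epsilon_0)$. So the imbalance enters through $\sqrt T$ in place of $T$, under arbitrary dependence. For $D\le n$, Theorem 1 further gives

$$\epsilon\le\frac CK\sqrt{T\Big(\hat\kappa_\theta+\frac{D}{nM_2}\Big)}.$$

### 3.4 An optimal learning objective

Take $\eta=1/50$, and let $\hat\theta$ minimize

$$L(\theta)=\hat\ell_\theta+C_1\Omega_P(\hat\kappa_\theta,\hat\ell_\theta).\tag{5}$$

The minimum exists because $L$ takes finitely many values on a given sample.

Fix $n$, $M$, a positive label distribution $p$, a level $\ell\in[0,1]$, a sequence $M\ge M_2\ge M_4\ge\dots\ge1$, and $d\ge K\log\log(16N)$. An *instance* consists of:

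- a class $\Theta$ as in Theorem 1;
- a distribution $\mathcal D$ with label distribution $p$;
- a reference model $\theta^*\in\Theta$ with profile $(M_q)$ and $J(\bar c_{\theta^*})\ge1-\ell$.

The *regret* of $\theta$ is $J(\bar c_{\theta^*})-\mathrm{mIoU}_{\mathcal D}(\theta)$. A *rule* is any procedure, possibly randomized, that selects a member of $\Theta$ from the sample. It may know $p$, $\ell$ and $(M_q)$.

**Theorem 2.** *In each of the following settings, $\hat\theta$ has regret at most $C\,R(Cd)$ with probability at least $0.9$ on every instance. Every rule has regret at least $R(d/C)/C$ with probability at least $0.3$ on some instance.*

*(a) If all models have the profile $(M_q)$, then*

$$R(x)=\Omega_p\Big(\frac{x}{N_{\rm eff}(x)},\ \ell\Big).$$

*(b) If nothing is assumed about the models other than $\theta^*$, then*

$$R(x)=\Omega_p\Big(\frac{x}{nM_2},\ \ell\Big)+\Omega_p\Big(\frac xn,\ 0\Big).$$

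In both settings $R(x)$ depends on $x$ and $n$ only through $x/n$. The bounds therefore match up to absolute constant factors in the regret and in the number of images.

### 3.5 Discussions

For $D>n$, Theorem 1 asks for covers on many more than $n$ images. Finite classes and bounded, uniformly Lipschitz parametrizations have covers whose size does not depend on this number. Some such requirement is necessary. Consider models that are correct on $n$ memorized images from a non-atomic distribution and guess independently elsewhere. With independent labels they have profile $M_q\equiv M$ and entropy $O(n)$ on $2n$ images, yet they do not generalize.

The results are statistical. The constants are large, and we give no efficient algorithm for (5). We do not claim optimality for $d<K\log\log(16N)$, or against learners that may leave $\Theta$.

## 4 Examples

### 4.1 Dependence structures

In these examples, dependence refers to the pairs (label, scores) at different pixels.

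**Finite range.** Suppose the pixels split into $\chi$ groups, each consisting of independent pixels. Fact (B) of the appendix and Minkowski's inequality give the profile $M_q\equiv M/\chi$. Hence $N_{\rm eff}=N/\chi$, even for a single image.

**Pairwise decay.** Let $r_{ij}$ be the maximal correlation of pixels $i$ and $j$, with $r_{ii}=1$. Expanding the variance gives $M_2=M/\max_i\sum_jr_{ij}$. For $d\le n$, we get $N_{\rm eff}(d)\asymp nM_2$ with no condition on higher-order dependence.

**Limited independence.** Let $M_q=m$ for $q\le q_0$ and $M_q=1$ beyond, with $q_0$ even. For example, $q_0$-wise independent pixels have $m=M$. Then

$$\kappa(x)=\frac xn\min\Big\{1,\frac{e^{x/(nq_0)}}m\Big\}.$$

The solution of $ze^z=w$ has order $\log(1+w)$. So, for uniform labels and $\ell=1$, within the range of Theorem 2(a), a small regret $\varepsilon$ needs

$$n\asymp\Big\lceil\frac{d}{q_0\log(1+m\varepsilon^2/q_0)}\Big\rceil$$

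images. Extra pixels replace images proportionally until $m\approx q_0/\varepsilon^2$, and only logarithmically afterwards.

### 4.2 Ablation of the penalty

Let $K=2$, and let the labels be independent fair bits. Put $n=d=\lceil\log^2M\rceil$ and $j=\lfloor n/(2\log M)\rfloor$, and let $M\to\infty$. All predictions have full margin.

The reference model flips each label independently with probability $1/4$. There are $\lfloor e^d\rfloor-1$ other models, independent given the labels. On each image, each of them is perfect with probability $1/M$, and otherwise flips each label independently with probability $u=1/4+j/(8n)$. The within-type and between-type variances are each at most $\mu f^2/M$, so every model has $M_2=M$.

Since $M^{-j}\ge e^{-d/2}$, with probability tending to one some competitor is perfect on the first $j$ images. The first such competitor has classwise training error at most $(1-j/n)u\le1/4-j/(8n)$, up to $O_{\Pr}(N^{-1/2})$. The maximizer of $\overline{\mathrm{mIoU}}$ is therefore a competitor, and its regret has order $1/\log M$. By Theorem 2(a), the objective (5) has regret $O(M^{-1/2})$.

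## 5 Conclusion

We have given a margin bound for mIoU that holds under arbitrary dependence inside an image and improves as that dependence weakens. Its two forms give the minimax regret when the dependence is controlled for all models and when it is controlled only for a reference model. A single objective attains both rates.

## References

[1] A. Aghbalou, A. Sabourin, F. Portier. Sharp error bounds for imbalanced classification: how many examples in the minority class? AISTATS, 2024.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM, 1997.

[3] P. Bartlett. The sample complexity of pattern classification with neural networks. IEEE Trans. Inf. Theory, 1998.

[4] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[5] K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. NeurIPS, 2019.

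[6] C. Ciliberto, F. Bach, A. Rudi. Localized structured prediction. NeurIPS, 2019.

[7] C. Cortes, A. Mao, M. Mohri, Y. Zhong. Balancing the scales: a theoretical and algorithmic framework for learning from imbalanced data. ICML, 2025.

[8] C. Cortes, M. Mohri, Y. Zhong. Improved balanced classification with theoretically grounded loss functions. NeurIPS, 2025.

[9] Y. Dagan, C. Daskalakis, N. Dikkala, S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. COLT, 2019.

[10] A. Della Vecchia. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340, 2026.

[11] L. Devroye. Bounds for the uniform deviation of empirical measures. J. Multivariate Anal., 1982.

[12] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

[13] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput., 2006.

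[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[15] S. Janson. Large deviations for sums of partly dependent random variables. Random Struct. Algorithms, 2004.

[16] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. Statist. Neerlandica, 1980.

[17] A. Kuchibhotla, S. Balakrishnan, L. Wasserman. The HulC: confidence regions from convex hulls. JRSS B, 2024.

[18] B. London, B. Huang, L. Getoor. Stability and generalization in structured prediction. JMLR, 2016.

[19] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. Probab. Theory Relat. Fields, 2019.

[20] A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

[21] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.

[22] H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli, S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

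[23] L. Yu, Z. Li, M. Xu, Y. Gao, J. Luo, J. Zhang. Distribution-aware margin calibration for semantic segmentation in images. arXiv:2112.11554, 2021.

## A Appendix

### A.1 Auxiliary results

Put $B=\lfloor n/b\rfloor$. The definitions give

$$B\ge\min\{n,C_0D\},\qquad aB\ge\max\{B,D\},\qquad 1/b\le2C_0D/n.$$

Also $\kappa(x)\ge x/(nM_2)$, and $A\kappa(x)\le\kappa(Ax)$ for $A\ge1$. We use four known facts.

- **(H)** [14] Let $U$ be a mean of $B$ independent $[0,1]$-valued variables, or a U-statistic of order $b$ in $n$ i.i.d. variables with a $[0,1]$-valued kernel. If $\mathbb EU\le\pi<x$, then $\Pr(U\ge x)\le e^{-B\,\mathrm{kl}(x\|\pi)}$. The binary relative entropy satisfies $\mathrm{kl}(x\|\pi)\ge x\log(1/\pi)-\log2$.
- **(F)** [13] If $Z$ is a sum of independent nonnegative variables with means at most 1, then $\Pr(Z<\mathbb EZ+1)\ge1/13$.
- **(B)** [4, Theorems 2.3 and 2.10] For independent $\xi_i\in[-1,1]$ and even $q$, we have $\|\sum_i(\xi_i-\mathbb E\xi_i)\|_{L^q}\le2\sqrt{q\sum_i\mathbb E\xi_i^2}+2q$.
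- **(M)** [16] A binomial variable is at most the ceiling of its mean with probability at least $1/2$.

The function $f_v(y,F)$ is nonincreasing in $F$ and lies in $[-2\|v\|_\infty,\|v\|_\infty]$. Under any pixel law for which $F$ has count vector $c$, bounding the maximum by a sum gives

$$\mathbb Ef_v\ge S_v(c),\qquad \mathbb Ef_v^2\le2\|v\|_c^2.\tag{6}$$

The first inequality is an equality for $F=E$, because $|E\setminus\{y\}|\le1$.

**Lemma 1.** *Let $A\ge1$.*

1. *$\Omega_p$ is nondecreasing in both arguments and subadditive in $\kappa$, and $\Omega_p(A\kappa,A\ell)\le A\Omega_p(\kappa,\ell)$.*
2. *$\Omega_p(\kappa,0)\ge\min\{1,\kappa\}$.*
3. *If $\omega=\Omega_p(\kappa,\ell)$, then $\Omega_p(\kappa,\ell+A\omega)\le(A+3)\omega$.*
4. *If $\sum_k(P_k-p_k)^2/p_k\le h$, then $\Omega_P(\kappa,\ell)\le\Omega_p(2\kappa+2h,\ell)$.*

*Proof.* The function $\Delta^2/(u+\Delta)$ is jointly convex, so $\Omega_p$ is concave. It is also nonnegative and monotone, which gives item 1. For item 2, take $u=0$ and $\Delta$ constant.

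If $\omega\le\ell$, item 3 follows from item 1. Otherwise, take a feasible pair for $(\kappa,\ell+A\omega)$. The classes with $\Delta_k\le u_k$ contribute at most $(A+1)\omega$. The others satisfy $\sum p_k\Delta_k\le2\kappa$, so they contribute at most $\Omega_p(2\kappa,0)\le2\omega$.

For item 4, use $p_k\le2P_k+2(\sqrt{p_k}-\sqrt{P_k})^2\le2P_k+2(P_k-p_k)^2/p_k$ and $\Delta^2/(u+\Delta)\le1$. ∎

**Lemma 2.** *Let $c=(t,e)$ and $c'=(t',e')$ be nonnegative vectors with $t_k+e_k\ge p_k$. Put $s=c+c'$, $\delta_k=(t_k-t'_k)_+$ and $\delta_{K+k}=(e'_k-e_k)_+$. Suppose that some set $I$ of coordinates satisfies*

$$\sum_{j\in I}\frac{\delta_j^2}{s_j}\le\kappa,\qquad\sum_{j\notin I}\delta_j\le\beta.$$

*Then $J(c)-J(c')\le16\,\Omega_p(\kappa,1-J(c))+4\,\Omega_p(\beta,0)$.*

*Proof.* The IoU of a class with $t_k=0$ cannot decrease. For any other class, put $w=t_k+e_k$ and $u_k=e_k/w$. These $u_k$ sum to at most $K(1-J(c))$. Define

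$$z_{K+k}=\min\{1,2\delta_{K+k}/w\},\qquad z_k=\begin{cases}2u_k\delta_k/w&\text{if }\delta_k\le w/2,\\ 1&\text{otherwise.}\end{cases}$$

The IoU of class $k$ decreases by at most $z_k+z_{K+k}$. This is clear if $\delta_k>w/2$. Otherwise the decrease is at most

$$\frac{t_k}{w}-\frac{t_k-\delta_k}{w-\delta_k+\delta_{K+k}}=\frac{u_k\delta_k+(1-u_k)\delta_{K+k}}{w-\delta_k+\delta_{K+k}},$$

whose denominator is at least $w/2$.

For $j\in\{k,K+k\}$, we have

$$wz_j\le2\delta_j,\qquad \frac{wz_j^2}{u_k+z_j}\le\frac{8\delta_j^2}{s_j}.$$

To check the second inequality, assume $\delta_j>0$. For $j=k$, its left side is at most $4\delta_j^2/w$, and $s_j\le2w$. For $j=K+k$, its left side is at most $4\delta_j^2/(e_k+2\delta_j)$, and $s_j=2e_k+\delta_j$.

Since $w\ge p_k$, each half of the coordinates contributes at most $\Omega_p(8\kappa,1-J(c))$ inside $I$ and at most $\Omega_p(2\beta,0)$ outside $I$. Lemma 1 completes the proof. ∎

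**Lemma 3.** *Fix a model with profile $(M_q)$, a vector $v\in\mathcal V$, and $F\in\{E,\bar E\}$ with population count vector $c$. Let $X$ be the average of $f_v(y,F)$ over a fresh batch. For $A\ge1$, with probability at least $1-e^{-Aa}$,*

$$|X-\mu f_v|\le\tfrac1{16}\|v\|_c^2+\kappa(C_AD),$$

*where $C_A$ depends only on $A$.*

*Proof.* If $D\le n$, then $a=1$. By (2), (6) and Chebyshev's inequality, with the required probability the deviation is at most

$$2e^{A/2}\frac{\|v\|_c}{\sqrt{bM_2}}\le\tfrac1{16}\|v\|_c^2+\frac{16e^A}{bM_2}.$$

Here $1/(bM_2)\le2C_0\kappa(D)$.

If $D>n$, then $b=1$. Given an even $q$, put $r=\min\{q,2\lceil a\rceil\}$. Apply (2) to $f_v/2$ and use Markov's inequality of order $r$. With the required probability the deviation is at most

$$8e^{Aa/r}\Big(\|v\|_c\sqrt{\frac r{M_r}}+\frac r{M_r}\Big)\le\tfrac1{16}\|v\|_c^2+\frac{Cr\,e^{2Aa/r}}{M_r}.$$

Now $r\le4a$, $M_r\ge M_q$ and $e^{2Aa/r}\le e^Ae^{2Aa/q}$. So the last term is at most $Ce^AD\,e^{2AD/(nq)}/(nM_q)$. Choose $q$ to minimize this expression within a factor of two. ∎

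The next lemma transfers a training quantile to the population. Let $X_{\theta,v}$ be the average of $f_v(y,E)$ over a fresh batch, and let $\Pr'$ denote probability over that batch only.

**Lemma 4.** *Let $\pi\ge0$ satisfy $\pi'=\pi+2/g<0.98$. The probability that some $\theta$ and $v$ satisfy $\Pr'(X_{\theta,v}\ge Q_\theta(v))\le\pi$ is at most*

$$4e^d|\mathcal V|\,\pi'gB\,e^{-B\,\mathrm{kl}(0.98\|\pi')}.$$

*Proof.* On this event, choose such a pair and put $\tau=Q_\theta(v)$. Shuffle the training images and cut out $B$ disjoint *real* batches. Each is uniform among the training batches. By Markov's inequality, with probability at least $1/2$, the average of $f_v(y,\bar E)$ is at least $\tau$ on at least $0.98B$ of them.

Independently draw $(g-1)B$ fresh batches. By (M), with probability at least $1/2$, at most $\pi gB+1$ of these have $X_{\theta,v}\ge\tau$.

Arrange all the batches in $B$ rows of length $g$, with one real batch at an independent uniform position in each row. Unconditionally the batches are i.i.d., so these positions are independent of the array. Choose a margin cover as a function of the array alone.

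Let $m'$ be a cover element within $1/3$ of the margins of $\theta$. The sets $F=\{k:m'_k\le1/2\}$ satisfy $E\subseteq F\subseteq\bar E$. Consider the batches on which the average of $f_v(y,F)$ is at least $\tau$. When both events above occur, monotonicity shows that this set contains at least $0.98B$ real batches and has size at most $\pi gB+1+B\le\pi'gB$.

For each cover element and each $v$, these level sets are nested. Given the array, there are therefore at most $e^d|\mathcal V|\pi'gB$ nonempty ones of size at most $\pi'gB$. By (H), each contains at least $0.98B$ real batches with probability at most $e^{-B\,\mathrm{kl}(0.98\|\pi')}$. A union bound completes the proof, with the factor 4 accounting for the two auxiliary events. ∎

### A.2 Proof of Theorem 1

Apply Lemma 4 with $\pi=1/g$. Then $\pi'gB=3B$ and $\mathrm{kl}(0.98\|\pi')\ge17a$. Since $3Be^{-17aB}\le e^{-D}$, the failure probability is at most $\eta/2$. As $1/g\ge e^{-21a}$, Lemma 3 gives, for all $\theta$ and $v$,

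$$Q_\theta(v)\le S_v(c_\theta)+\tfrac1{16}\|v\|_{c_\theta}^2+\kappa(CD).\tag{7}$$

If $n<C_0D$, the bound given by the first entry of the minimum is trivial by Lemma 1(2). Otherwise, apply Lemma 4 also with $\pi=12/13$. Now $g$ is an absolute constant and $B\ge C_0D$, so the failure probability is at most $\eta/2$ for $C_0$ large enough. For $v\ne0$, apply (F) to the image averages $(\langle f_v\rangle+2\|v\|_\infty)/(3\|v\|_\infty)$, which lie in $[0,1]$. This yields

$$Q_\theta(v)\le S_v(c_\theta)+3\|v\|_\infty/b,\tag{8}$$

which also holds for $v=0$.

Fix $\theta$ and put $s=\hat c_\theta+c_\theta$. By the definition of $\hat\kappa_\theta$, each of (7) and (8) implies

$$S_v(\hat c_\theta)-S_v(c_\theta)\le\tfrac18\|v\|_s^2+\kappa'+\beta\|v\|_\infty\qquad(v\in\mathcal V).\tag{9}$$

For (7), take $\kappa'=\hat\kappa_\theta+\kappa(CD)$ and $\beta=0$. For (8), take $\kappa'=\hat\kappa_\theta$ and $\beta=3/b$.

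Define $\delta$ as in Lemma 2 with $c=\hat c_\theta$ and $c'=c_\theta$. Then $\sum_j\delta_j\le3$, since the empirical true-positive masses sum to at most 1 and $|E|\le2$. Let $\zeta=\min\{1,\kappa'/\beta\}$, with $\zeta=1$ if $\beta=0$. Let $v_j$ be $\min\{\delta_j/s_j,\zeta\}$ rounded down to the grid.

The left side of (9) equals $\sum_jv_j\delta_j$, and $v_j^2s_j\le v_j\delta_j$. Hence $\sum_jv_j\delta_j\le16\kappa'/7$. The rounding gives $\min\{\delta_j/s_j,\zeta\}\le2v_j+2/N$. Since $\kappa'\ge1/N$,

$$\sum_j\delta_j\min\{\delta_j/s_j,\zeta\}\le11\kappa'.$$

Put $I=\{j:\delta_j/s_j\le\zeta\}$. Then $\sum_{j\in I}\delta_j^2/s_j\le11\kappa'$. The complement of $I$ is empty when $\zeta=1$, so in every case $\sum_{j\notin I}\delta_j\le11\beta$. Lemma 2 with weights $P$ gives

$$J(\hat c_\theta)-J(c_\theta)\le C\,\Omega_P(\kappa',\hat\ell_\theta)+C\,\Omega_P(\beta,0).$$

Insert the two choices of $(\kappa',\beta)$ and use Lemma 1(1) to obtain (4). ∎

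### A.3 Proof of Corollary 1

(a) Apply (6) to the training pixels. The average of $f_v(y,\bar E)$ over a uniformly chosen training batch has mean at least $S_v(\hat c_\theta)$. By Jensen's inequality and the variance formula for sampling without replacement, its variance is at most $2\|v\|^2_{\hat c_\theta}/b$. Chebyshev's inequality gives

$$Q_\theta(v)\ge S_v(\hat c_\theta)-10\sqrt{2/b}\,\|v\|_{\hat c_\theta}\ge S_v(\hat c_\theta)-\tfrac18\|v\|_{\hat c_\theta}^2-\frac{400}b.$$

Thus $\hat\kappa_\theta\le1/N+400/b\le CD/n$. The rest follows from Lemma 1 and (3).

(b) The ramp loss of [23] equals $\int_0^1\mathbb I(\lambda<\xi\rho)\,d\xi$. Classes with $P_k=0$ contribute zero to both statistics. For any other class, let $t(\xi)$ and $w(\xi)$ be the numerator and denominator of its empirical margin IoU when the offsets are multiplied by $\xi$. Both $t$ and $1/w$ are nonincreasing. Chebyshev's integral inequality and Jensen's inequality give

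$$\int_0^1\frac tw\ \ge\ \int_0^1t\int_0^1\frac1w\ \ge\ \frac{\int_0^1t}{\int_0^1w}.$$

The right side is the ramp-loss IoU. For $\xi\in[2^{-j},2^{1-j}]$, the ratio $t/w$ is at most its value at $2^{-j}$. Average over the classes, apply Theorem 1 at each $j$, and take a union bound. ∎

### A.4 Proof of Theorem 2: upper bounds

Here $D=O(d)$. Write $\hat c=\hat c_{\theta^*}$, $\bar c=\bar c_{\theta^*}$ and $\ell^*=1-J(\bar c)\le\ell$. Let $\kappa=\kappa(CD)$ for a sufficiently large $C$, and let $\omega=\Omega_p(\kappa,\ell^*)$.

Apply Lemma 3 with $A=400$ and $F=\bar E$. Then apply (H) to the fraction of training batches that violate its conclusion. Together with (6), this shows that, except with probability $|\mathcal V|e^{-3D}\le0.01$,

$$Q_{\theta^*}(v)\ge S_v(\bar c)-\tfrac1{16}\|v\|_{\bar c}^2-\kappa\qquad(v\in\mathcal V).$$

By (2), the quantity

$$h=\sum_j\frac{(\hat c_j-\bar c_j)^2}{\bar c_j}+\sum_k\frac{(P_k-p_k)^2}{p_k}$$

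has mean at most $6K/(nM_2)$. So $h\le100K/(nM_2)\le C\kappa$ except with probability $0.06$. These two events and that of Theorem 1 hold together with probability at least $0.9$. We work on their intersection.

With $x_j=|\hat c_j-\bar c_j|$, we get

$$\hat\kappa_{\theta^*}\le\frac1N+\kappa+\max_v\sum_j\Big(\tfrac98v_jx_j-\tfrac1{16}v_j^2\bar c_j\Big)\le\frac1N+\kappa+6h\le C\kappa.$$

Lemma 2, with $c=\bar c$, $c'=\hat c$ and $I$ containing all coordinates, gives $\hat\ell_{\theta^*}\le\ell^*+C\omega$. Items 1, 3 and 4 of Lemma 1 then give

$$\hat\ell_{\hat\theta}\le L(\hat\theta)\le L(\theta^*)\le\ell^*+C\omega.$$

In setting (a), Theorem 1 and the same three items yield

$$1-\mathrm{mIoU}_{\mathcal D}(\hat\theta)\le L(\hat\theta)+C_1\Omega_P(\kappa,\hat\ell_{\hat\theta})\le\ell^*+C\omega.$$

In setting (b), the other entry of the minimum gives regret at most $C\omega+C\Omega_p(D/n,0)$. If $D\le n$, then $\kappa\le CD/(nM_2)$, which proves the claim. If $D>n$, the claim is trivial by Lemma 1(2). ∎

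### A.5 Proof of Theorem 2: lower bounds

**Reduction to identification.** Put $H=\lfloor e^d\rfloor\ge2$ and $x=d/25$. The input at each pixel encodes a vector in $\{1,\dots,K\}^H$. Model $\theta_j$ gives the class named by coordinate $j$ a score equal to the largest offset, and gives the other classes score zero. Thus $\bar E=E$, and the class has margin entropy $d$ on any number of images.

Given the labels of an image, the $H$ coordinate fields are generated independently, each by a *good* or a *bad* mechanism. Under $\mathcal D_j$ only field $j$ is good, and $\theta^*=\theta_j$. Under $\mathcal D_0$ all fields are bad. Each construction below satisfies

$$1+\chi^2(\mathcal D_j^n\|\mathcal D_0^n)\le e^x.\tag{10}$$

By convexity, $e^x-1\le(e^d-1)/25\le H/25$. For any rule $\hat\jmath$, Cauchy–Schwarz then gives

$$\frac1H\sum_j\Pr\nolimits_j(\hat\jmath=j)\le\frac1H+\frac1H\sum_j\sqrt{\frac H{25}\Pr\nolimits_0(\hat\jmath=j)}\le\frac12+\frac15.$$

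So, for some $j$, the rule selects a bad model with probability at least $0.3$. It remains to separate the mIoU of the two mechanisms.

Order the classes so that $p_1\le\dots\le p_K$, and call $k\le\lfloor K/2\rfloor$ *light*. For any $(\kappa,\ell)$, there is a feasible pair $(u,\Delta)$ supported on light classes with

$$\frac1K\sum_k\Delta_k\ge\tfrac13\,\Omega_p(\kappa,\ell).\tag{11}$$

Indeed, split an optimal pair into at most three groups of at most $\lfloor K/2\rfloor$ classes. Keep the group with the largest sum and move it, in order, to the lightest classes. This can only lower its weights $p_k$.

**Setting (a).** Take $\kappa=\kappa(x)$ in (11), and put

$$u_k^+=u_k/4,\qquad u_k^-=u_k/4+\Delta_k/12.$$

Define laws $\mu^\pm$ of (label, prediction) as follows. The label has law $p$. A light label $k$ is predicted as its partner $K+1-k$ with probability $u_k^\pm$. All other predictions are correct.

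A light class has IoU loss $u_k^\pm$. Its partner's loss is increasing in $u_k^\pm$ and is at most $u_k^\pm$. So $\mu^+$ has mIoU at least $1-\ell$. For $\pi\in[0,1]$, the mIoU of $\pi\mu^++(1-\pi)\mu^-$ is lower by at least $(1-\pi)\Omega_p(\kappa,\ell)/36$. Since $(u_k+\Delta_k)/12\le u_k^-\le1/3$,

$$\chi^2(\mu^+\|\mu^-)=\sum_k\frac{p_k(\Delta_k/12)^2}{u_k^-(1-u_k^-)}\le\frac\kappa8.\tag{12}$$

*Case $x\le n$.* Divide each image into at most $3M_2$ independent patches, each consisting of at most $\lfloor M/M_2\rfloor$ identical pixels. On each patch the good mechanism uses $\mu^+$ and the bad one uses $\mu^-$. By the finite-range example of Section 4.1, both have the constant profile $M_2$, and hence the profile $(M_q)$. Since $\kappa\le2x/(nM_2)$, the left side of (10) is at most $\exp(3nM_2\kappa/8)\le e^x$.

*Case $x>n$.* Let all labels be independent, and put $\pi=e^{-x/n}<1/2$. The good mechanism uses $\mu^+$ independently at every pixel. The bad mechanism tosses one coin per image. With probability $\pi$ it acts as the good mechanism, and otherwise it uses $\mu^-$ independently at every pixel. The likelihood ratio is at most $\pi^{-n}=e^x$, which gives (10).

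The good mechanism has independent pixels, so it satisfies (2). For the bad one, the pixel law is $\mu=\pi\mu^++(1-\pi)\mu^-$. We have $\mu^\pm\le2\mu$, because $\pi<1/2$ and $\mu^+\le\frac32\mu^-$. Write $\langle f\rangle-\mu f=W+V$, where $V$ is its conditional mean given the coin. By (B),

$$\|W\|_{L^q}\le2\sqrt{2q\,\mu f^2/M}+2q/M,\qquad \mathbb EW^2\le\mu f^2/M.$$

By (12), $(\mu^+f-\mu^-f)^2\le\kappa\,\mu f^2/4$. With $z=x/(nq)$, the definition of $\kappa(x)$ gives

$$\kappa\,\pi^{2/q}\le\frac q{M_q}\,ze^{-z}\le\frac q{2M_q}.$$

The centred coin has $q$-th absolute moment at most $\pi$. Hence

$$\|V\|_{L^q}\le\pi^{1/q}|\mu^+f-\mu^-f|\le\sqrt{\frac{q\,\mu f^2}{8M_q}}.$$

Orthogonality of $W$ and $V$ gives the variance bound in (2), and the triangle inequality gives the moment bounds.

In both cases, selecting a bad model costs at least $\Omega_p(\kappa(d/25),\ell)/72$. This proves (a).

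**Setting (b).** The instances above remain admissible, and $\kappa(x)\ge x/(nM_2)$. This gives the first term of $R$.

For the second term, put $\kappa_0=\min\{1,d/n\}$, so that $\Omega_p(\kappa_0,0)=\Omega_p(d/n,0)$. Take $\Delta$ from (11) for $(\kappa_0,0)$. Since $\sum_kp_k\Delta_k\le\kappa_0$, there is a probability vector $w$ with $w_k\ge p_k\Delta_k/\kappa_0$.

Let the labels be independent, and let the good mechanism be perfect. It then has every profile and mIoU equal to 1. On each image, with probability $\pi=\kappa_0/50$, the bad mechanism draws its predictions from $w$ independently of the labels. Otherwise it is perfect. The likelihood ratio is at most $(1-\pi)^{-n}\le e^{2\pi n}\le e^x$, so (10) holds.

A light class has $p_k\le1/2$, so its false-positive mass under the bad mechanism is

$$\pi w_k(1-p_k)\ge p_k\Delta_k/100.$$

Its IoU loss is therefore at least $\Delta_k/101$, and selecting a bad model costs at least $\Omega_p(d/n,0)/303$. The larger of the two lower bounds is at least half their sum, which proves (b). ∎
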